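\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Being Ready to Forget:\\
Unlearning Is Free for $n^{3/4}$ Deletions and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much test loss a learner with bounded storage must give up to
guarantee $(\eps,\delta)$-unlearning of any $m$ of its $n$ samples. The losses
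are well conditioned and strongly convex on $\R^d$, with Lipschitz Hessians.
When $n/m\ge\min\{d/\eps^2,d^2\}$, we show that the optimal excess risk after
$m$ random deletions is
\[
\frac1n+\Big(\frac mn\Big)^4\min\Big\{\frac d{\eps^2},\,d^2\Big\},
\]
up to logarithmic factors. The upper bound uses $\wt O(d^2)$ bits. The lower
bound holds for every randomized algorithm, and storage enters it only through
its logarithm. Thus the noise of the Newton-step algorithm of Sekhari, Acharya,
Kamath and Suresh is unavoidable when $\eps\ge d^{-1/2}$. For smaller $\eps$ we
give a better algorithm, which works even at $\eps=0$. It follows that the
statistical rate $1/n$ survives about
$n^{3/4}\max\{\sqrt\eps/d^{1/4},1/\sqrt d\}$ deletions, and no more.
\end{abstract}

\section{Introduction}

A company that trains a model on user data may later have to remove the
influence of some of those users. Retraining does this perfectly, but it
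requires keeping the data. \citet{SAKS} asked what is possible when the learner
keeps only a small summary and is judged by its test loss. Their learner stores
the empirical minimizer and its Hessian. On a deletion request it takes a Newton
step, and hides the error of that step with Gaussian noise of norm about
$\sqrt d\,m^2/(\eps n^2)$. This noise is the source of their deletion capacity
$n\sqrt\eps/d^{1/4}$. They left open whether the dependence on $d$ or $n$ is
tight, and asked for a dimension-dependent lower bound.

Two different costs appear in their analysis. The first is that an adversary can
bias the sample by choosing what to delete. Retraining pays this cost too, and
it is now well understood \citep{AKGK,RKL}. The second is the noise. It is
calibrated to the worst request that might arrive, and it is paid even when the
actual request is harmless. Retraining pays nothing of this kind.

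It is not clear that the second cost is real. The definition of unlearning does
not ask anyone to track the empirical minimizer. An algorithm may smooth the
loss, shard the data, store higher derivatives, or aim at any other accurate
estimator that is easier to update. We therefore ask:

\begin{center}
\emph{How much accuracy must a learner with small storage give up to be ready
for $m$ deletions?}
\end{center}

\paragraph{Our contributions.} We answer this question up to logarithmic factors
when $n/m$ is at least a small polynomial in $d$.
\begin{itemize}[leftmargin=8mm]
\item We prove a lower bound for all algorithms with bounded storage. It matches
the noise of the Newton step in $m$, $n$, $d$ and $\eps$ simultaneously,
whenever $\eps\ge d^{-1/2}$.
\item We show that the dependence on $\eps$ stops at $\eps=d^{-1/2}$. An
algorithm that randomizes the \emph{starting point} of the Newton step, and adds
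no noise to the result, is $(0,\delta)$-unlearning. It matches our lower bound
for all smaller $\eps$.
\item We determine how many deletions can be supported at the rate $O(1/n)$. The
answer grows as $n^{3/4}$, compared with $n^{1/2}$ for differentially private
(DP) training and $n$ for retraining. The exponent persists for short examples:
at constant $\eps$, room for $K$ examples buys a factor $K^{1/4}$ and no more.
\end{itemize}

\subsection{Related work}

The Newton removal step is due to \citet{GGHV}, and our model is that of
\citet{SAKS}. \citet{HC} prove tight bounds for unlearning by DP, where the
unlearner uses no side information. At the other extreme, \citet{AKGK} obtain a
dimension-free deletion capacity when the retained data are available. With
unlimited storage and $\eps\le1$, \citet{RKL} show that the optimal risk under
adversarial deletions has order $1/n+(m/n)^2$. They also sharpen the analysis of
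the Newton step. \citet{KX} optimize the covariance of the Gaussian noise for a
given sequence of Newton updates. These results do not say whether a different
algorithm with small storage could avoid the noise.

Storage lower bounds are known for hypothesis classes and realizability testing
\citep{GKKMSZ,CGRSS}, and for reproducing the output of a specified learner
\citep{RSS}. From these works we borrow the idea of a secret that deletion
requests can read. Our algorithm is free to choose its own target, so we must
also show that every accurate target reveals the secret. For that we use a
correlation argument in the style of tracing attacks on DP \citep{BUV,DSSUV}.

Our algorithms combine familiar tools. Rejection sampling was used for
unlearning, with access to the data, by \citet{UMRRA}. Privacy of strongly
log-concave Gibbs distributions is studied by \citet{GLL}. Subsampling a
second-order Taylor remainder is a standard control variate \citep{BDH}.

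\section{Preliminaries}

\subsection{Learning}

Let $f:\R^d\times\mathcal Z\to\R$ be a loss and $\cD$ a distribution on
$\mathcal Z$. The population risk $F(w)=\E_{z\sim\cD}f(w,z)$ has minimizer $w^*$
and minimum $F^*$. A dataset $S$ is a multiset, with average loss $\wh F_S$ and
empirical minimizer $\wh w_S$. The loss has \emph{$b$-bit examples} if
$|\mathcal Z|\le2^b$.

\begin{assumption}\label{ass}
For every $z$, we have $I\preceq\nabla^2f(\cdot,z)\preceq3I$ and
$\|\nabla f(0,z)\|\le1$, and $\nabla^2f(\cdot,z)$ is $M$-Lipschitz in operator
norm.
\end{assumption}

All minimizers then lie in the unit ball $\mathbb B$, on which $f$ is
$4$-Lipschitz. So these losses satisfy Assumption~1 of \citet{SAKS} on
$\mathbb B$, and our lower bounds apply to their class. The excess risk
$F(w)-F^*$ lies between $\frac12\|w-w^*\|^2$ and $\frac32\|w-w^*\|^2$.

\subsection{Unlearning}

A \emph{scheme with $s$ bits} consists of a learner, which stores
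$T(S)\in\{0,1\}^s$, and an unlearner, which receives the examples $U\subseteq S$
and outputs $\bar A(U,T(S))\in\R^d$. The trained model is counted as part of
$T(S)$. Both algorithms know $f$ and all parameters. They may use unlimited time
and unlimited shared randomness. Write $B(S)=\bar A(\emptyset,T(S))$.

Random variables $X,X'$ are \emph{$(\eps,\delta)$-close} if
$\Pr(X\in W)\le e^\eps\Pr(X'\in W)+\delta$ for all measurable $W$, and likewise
with $X$ and $X'$ exchanged.

\begin{definition}[\citealp{SAKS}]
A scheme is $(\eps,\delta)$-unlearning with budget $m$ if $\bar A(U,T(S))$ and
$B(S\setminus U)$ are $(\eps,\delta)$-close for every $S$ of size $n$ and every
$U\subseteq S$ with $|U|\le m$.
\end{definition}

\begin{definition}[Risk]
Let $S\sim\cD^n$, and let $U_0$ consist of $m$ of the $n$ samples, chosen
uniformly at random. Define
\[
R=\sup_{\cD}\E\big[F(\bar A(U_0,T(S)))-F^*\big],\qquad
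R_{\max}=\sup_{\cD}\E\Big[\max_{U\subseteq S,\,|U|\le m}F(\bar A(U,T(S)))-F^*\Big].
\]
\end{definition}

The deletion capacity of \citet{SAKS} is the largest budget with
$R_{\max}\le0.01$. Since $R\le R_{\max}$, a lower bound on $R$ is the stronger
statement. The unlearning guarantee is always required for every request.

Throughout, $C$ is a large absolute constant, logarithms written $\log$ are to
base two, and
\begin{equation}\label{eq:standing}
\rho=\frac mn,\qquad 0\le\eps\le1,\qquad 0<\delta\le\frac1d,\qquad
1\le M\le\frac1{C\rho}.
\end{equation}
We take $d\ge2$. The last condition says that the Hessian changes little over
the distance that a request can move the minimizer. The notation
$\wt O,\wt\Theta$ hides powers of $\log(nds/\delta)$.

\subsection{Retraining and free deletions}

Strong convexity gives $\|w-\wh w_S\|\le\|\nabla\wh F_S(w)\|$ for every $w$ and
$S$. Hence
\begin{equation}\label{eq:basic}
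\|\wh w_S-\wh w_{S\setminus U}\|\le\frac{4m}{n-m}\le8\rho,\qquad
\E_{S'\sim\cD^{j}}\|\wh w_{S'}-w^*\|^2\le\frac{16}{j}.
\end{equation}
So retraining has $R\le48/n$ for all $m\le n/2$. We call a budget free if a
scheme can match this rate.

\begin{definition}[Free deletion capacity]
For a class of losses, $m_{\rm free}$ is the largest $m\le n/C$ such that every
loss in the class admits an $(\eps,\delta)$-unlearning scheme with $s$ bits,
budget $m$ and $R\le100/n$.
\end{definition}

Training with DP for groups of size $m$ has risk about $1/n+d\rho^2/\eps^2$, so
it is free up to about $\eps\sqrt{n/d}$ deletions.

\section{Our results}\label{sec:results}

The price of being ready to forget turns out to be
\[
\Psi=\min\big\{M^2\rho^4k_\eps,\ d\rho^2\big\},\qquad\text{where}\quad
k_\eps=\min\{d/\eps^2,\ d^2\}.
\]

\subsection{A lower bound for every scheme}

\begin{theorem}\label{thm:lower}
Let $s\ge d$ and $\min\{d,m\}\ge C\log s$.
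\begin{enumerate}[label=(\alph*)]
\item There is a loss satisfying Assumption~\ref{ass}, with $O(sd)$-bit
examples, on which every $(\eps,\delta)$-unlearning scheme with $s$ bits and
budget $m$ has
\[
R\ \ge\ \frac{\min\{\Psi,\ M^2\rho^3\}}{C\log^{18}s}.
\]
\item For every $b\ge d$ there is such a loss with $b$-bit examples, on which
every such scheme has
\[
R\ \ge\ \frac{M^2\rho^4\min\{d,1/\rho\}}{C\log^{18}s}\cdot\min\Big\{1,\frac bs\Big\}.
\]
\end{enumerate}
The same bounds hold for the excess risk of $B$ on $n-m$ samples, when nothing
is deleted.
\end{theorem}

The numerator in (a) equals $\Psi$ as soon as $n/m\ge k_\eps$.

The proof is in Appendix~\ref{app:lower}. Its idea is as follows. We split the
parameter as $w=(x,y)$. Half of the examples carry a secret, and a set of
``steering'' examples, arranged in $k$ blocks, determines $x^*$. At the optimum,
$y^*$ is about $M\rho^2\sum_{i\le k}\zeta_iu_i$, up to logarithms. Here the
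$u_i$ are public unit vectors, and $\zeta_i$ is a coordinate of the secret,
selected by $x^*$. Deleting $m$ steering examples can change $\zeta_i$ to any of
a large number of orthogonal coordinates, too many to store. So the unlearned
model has little correlation with $\zeta_iu_i$. Now a given retained dataset
could have come from a request in almost any block. Hence the output of $B$ has
little correlation with almost every term, and it misses $y^*$ by about
$M\rho^2\sqrt k$.

To get the right dependence on $\eps$ we need $k\approx d/\eps^2$ blocks, more
than there are dimensions. The blocks then overlap, and their third derivatives
must cancel everywhere. We show that they do for $k$ up to about $d^2$.

\subsection{Matching upper bounds}

\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumption~\ref{ass}. There is
$s_0=O(d^2\log^2(nd/\delta))$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
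\item Some $(\eps,\delta)$-unlearning scheme with $s_0$ bits and budget $m$ has
\[
R\le96/n+\wt O(\Psi)\qquad\text{and}\qquad R_{\max}\le O(1/n+\rho^2)+\wt O(\Psi).
\]
\item If $f$ has $b$-bit examples, $\eps>0$ and $0\le K\le n$, then some such
scheme with $s_0+Kb$ bits has
$R\le96/n+\wt O\big(dM^2\rho^4/(\eps^2(K+1))\big)$.
\end{enumerate}
\end{theorem}

The term $1/n$ is needed already for mean estimation. Thus, for $n/m\ge k_\eps$
and any $s\ge s_0$ allowed in Theorem~\ref{thm:lower}, the minimax value of $R$
is $\wt\Theta(1/n+\Psi)$. Parts (b) of the two theorems match when $\eps$ is
constant, $n/m\ge d$ and $s\ge2s_0$. They also explain why
Theorem~\ref{thm:lower}(a) needs examples that are long compared with the
storage.

\subsection{Consequences for deletion capacity}

\begin{corollary}\label{cor:free}
Let $M=1$ and $2s_0\le s\le2^{d/C}$. If $n\ge k_\eps^3$, then the losses of
Assumption~\ref{ass} have
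\[
m_{\rm free}=\wt\Theta\Big(n^{3/4}\max\Big\{\frac{\sqrt\eps}{d^{1/4}},\frac1{\sqrt d}\Big\}\Big).
\]
For $\eps=1$ and the subclass with $b$-bit examples, $b\ge d$, we have
$m_{\rm free}=\wt\Theta(m_b)$ with $m_b=n^{3/4}((1+s/b)/d)^{1/4}$, provided that
$m_b\le n/d$.
\end{corollary}

We also obtain a tight, dimension-dependent bound on the original deletion
capacity, for losses whose Lipschitz constant is large.

\begin{corollary}\label{cor:cap}
Consider losses with $I\preceq\nabla^2f\preceq3I$, $1$-Lipschitz Hessians and
$\|\nabla f(0,z)\|\le L$. Suppose that $L\ge k_\eps^{3/4}$, $n\ge C'L^2$,
$s\ge s_0$ and $d\ge\log^{C'}s$, for a large absolute constant $C'$. The largest
budget at which $R_{\max}\le0.01$ can be guaranteed with $s$ bits is
\[
\wt\Theta\Big(\frac nL\max\Big\{\frac{\sqrt\eps}{d^{1/4}},\frac1{\sqrt d}\Big\}\Big).
\]
\end{corollary}

We make no such claim when $L$ is fixed and $d\to\infty$. In that regime our
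lower bound stops growing with $d$.

\section{Unlearning algorithms}\label{sec:alg}

\subsection{A Newton step from a random anchor}

A Newton step needs output noise because its starting point remembers $U$. We
instead arrange that the starting point, which we call the anchor, has a law
that depends only on the retained data. Set
\[
J=\lceil8\ln(4/\delta)\rceil,\qquad \eta=\frac{\delta}{12(J+1)},\qquad
\tau^2=128\rho^2\ln(2/\eta^2),\qquad \beta=\frac1{n\tau^2}.
\]
Let $\pi_S$ be the distribution on $\mathbb B$ with density proportional to
$\exp(-\beta\sum_{z\in S}f(w,z))$. Let $[\cdot]$ round each entry towards zero
to a multiple of $\gamma=(\delta/(nd))^{C}$.

\paragraph{Learning algorithm.} Draw $v_0,\dots,v_J$ independently from $\pi_S$.
For each $j$, store
\[
[v_j],\qquad \sum_{z\in S}\big[\nabla f([v_j],z)\big],\qquad
\sum_{z\in S}\big[\nabla^2f([v_j],z)\big].
\]

\paragraph{Unlearning algorithm.} Let $W(w)=\beta\sum_{z\in U}f(w,z)$.
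\begin{enumerate}
\item For $j=1,\dots,J$, accept $j$ with probability
$\min\{1,\exp(W([v_j])-W([v_0])-1)\}$. Select the first accepted index, or $j=0$
if there is none.
\item Subtract the terms of $U$ from the two sums stored for $j$. Call the
results $g$ and $H$.
\item Return $[v_j]-H^{-1}g$.
\end{enumerate}

\begin{lemma}\label{lem:anchor}
This scheme is $(0,\delta)$-unlearning. For every $S$ of size $n$,
\[
\E\max_{|U|\le m}\|\bar A(U,T(S))-\wh w_{S\setminus U}\|^2
=\wt O\big(\min\{M^2d^2\rho^4,\ d\rho^2\}\big).
\]
\end{lemma}

\subsection{A noisy Newton step with stored examples}

For larger $\eps$ we use a variant of the algorithm of \citet{SAKS}. It can
exploit $K\ge0$ stored examples.

\paragraph{Learning algorithm.} Round $\wh w_S$ to a point $v$ within distance
$\rho$. Let $Q_z$ be the second-order Taylor polynomial of $f(\cdot,z)$ at $v$,
and let $E_z=f(\cdot,z)-Q_z$. Store $|S|$, $v$, and the gradient and Hessian of
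$\sum_{z\in S}Q_z$ at $v$, each to within $n^{-4}$ in norm. Also store
independent uniform draws $z_1,\dots,z_K$ from $S$.

\paragraph{Unlearning algorithm.} Let $\bar w$ minimize
\[
\wt F=\frac1{|S|-|U|}\Big(\sum_{z\in S}Q_z+\frac{|S|}K\sum_{j=1}^KE_{z_j}
-\sum_{z\in U}f(\cdot,z)\Big)
\]
over the ball of radius $9\rho$ around $v$. The middle term is omitted if $K=0$.
Return $\bar w+\mathcal N(0,\sigma^2I)$, where
$\sigma=CM\rho^2\ln(20/\delta)/(\eps\sqrt{K+1})$.

\begin{lemma}\label{lem:newton}
For $K\le n$ this scheme is $(\eps,\delta)$-unlearning, and
$\E\|\bar A(U,T(S))-\wh w_{S\setminus U}\|^2=O(d\sigma^2)$ for all $S$ and $U$.
If $K=0$, the bound holds with $\max_U$ inside the expectation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The excess risk of $w$ is at most
$3\|w-\wh w_{S\setminus U}\|^2+3\|\wh w_{S\setminus U}-w^*\|^2$. By
\eqref{eq:basic}, the second term has mean at most $96/n$ for $U=U_0$, and its
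maximum over $U$ has mean $O(1/n+\rho^2)$. For (a), take the better of
Lemma~\ref{lem:anchor} and Lemma~\ref{lem:newton} with $K=0$. For (b), use
Lemma~\ref{lem:newton}.
\end{proof}

\paragraph{Memory.} The first scheme stores $O(Jd^2)$ numbers of
$O(\log(nd/\delta))$ bits. The second stores $O(d^2)$ such numbers and $K$
examples.

\paragraph{Computation.} The first learner samples $J+1$ times from a strongly
log-concave distribution. Its unlearner evaluates $(J+1)m$ losses and $m$
gradients and Hessians, and then solves one linear system. The second unlearner
solves a well-conditioned convex problem involving $m+K$ examples.

\section{Conclusion}

With bounded storage, being ready to unlearn has a statistical cost of its own,
separate from the bias that deletions cause. We determined this cost up to
logarithmic factors, which we did not optimize, when $n/m\ge k_\eps$. Our bounds
do not match when $n/m$ is much smaller than $k_\eps$, or when examples are
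short and $\eps$ is small. Our anchor scheme needs a randomized learner, and we
do not know whether a deterministic one can match it.

\appendix

\section{Standard facts}

\begin{enumerate}[label=(F\arabic*)]
\item A $D\times j$ matrix of independent uniform signs has operator norm at
most $\sqrt D+O(\sqrt j+t)$ with probability at least $1-2e^{-t^2}$
\citep[Theorem 4.6.1]{Ver}.
\item Let $e\in\R^N$ be a unit vector. If $X$ is uniform on $\{\pm1\}^N$, or on
the sphere of radius $\sqrt N$, then $\Pr(|\ip Xe|\ge t)\le2e^{-t^2/2}$. These
are Hoeffding's inequality and \citet[Lemma 2.2]{Ball}.
\item If $X_1,\dots,X_K$ are independent centered vectors of Euclidean norm at
most $c$, then $\Pr(\|\sum_jX_j\|\ge tc\sqrt K)\le2e^{-t^2/2}$
\citep[Theorem 3.5]{Pin}.
\item For $0<\eps<1$, the laws $\mathcal N(w,\sigma^2I)$ and
$\mathcal N(w',\sigma^2I)$ are $(\eps,\delta)$-close if
$\sigma>\|w-w'\|\sqrt{2\ln(1.25/\delta)}/\eps$ \citep[Theorem A.1]{DR}.
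\item Consider a density proportional to $e^{-V}$ on a convex set, with
$\nabla^2V\succeq\tau^{-2}I$. Every $c$-Lipschitz $W$ satisfies
$\E e^{t(W-\E W)}\le e^{t^2c^2\tau^2/2}$ for all real $t$. This follows from the
logarithmic Sobolev inequality \citep{BL} by Herbst's argument.
\end{enumerate}

\section{Missing proofs from Section~\ref{sec:results}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.} Let $C_0$ be the absolute constant of
Lemma~\ref{lem:frame} below. We choose a small $c_1$ and a large $C_1$ depending
only on $C_0$, and choose $C$ last. Put $\Lambda=\log s$ and
$D=\lfloor d/(2\Lambda)\rfloor$. The number of blocks is
\[
k=\Big\lfloor\min\Big\{\frac{c_1D}{\eps^2},\ c_1D^2,\ \frac D{(M\rho)^2},\
\frac1\rho\Big\}\Big\rfloor\ \text{ in (a)},\qquad
k=\Big\lfloor\min\Big\{c_1D,\frac1\rho\Big\}\Big\rfloor\ \text{ in (b)}.
\]
In both cases $k$ is at most each of the four quantities listed for (a). By
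taking $C$ large, we can make $\min\{k,D\}$ exceed any given constant. Let
$N=2^\ell$ be the least power of two with $N\ge C_1s/\min\{k,D\}$. Then
$2\le N\le s$, so $\ell\le\Lambda$ and $D(\ell+1)\le d$.

The secret will be cut into $K$ chunks. In (a), let $K=1$. In (b), let $K$ be
the least power of two with $kN/K\le b/2$. Since $k\le b/2$ and $kN\le2C_1s$ in
that case, we have $K\le N$ and $K=O(\max\{1,s/b\})$. It suffices to prove
\begin{equation}\label{eq:goal}
R=\Omega\big(M^2\rho^4k/(K\Lambda^{16})\big).
\end{equation}

We view $w=(x,y)$ as a $D\times(\ell+1)$ matrix with the Frobenius norm. Here
$x$ has columns $x_1,\dots,x_\ell$ and $y$ is the last column. Any leftover
coordinates of $\R^d$ enter the loss only through $\|w\|^2$, and we ignore them.

\begin{lemma}\label{lem:frame}
There are $u_1,\dots,u_k\in\{\pm D^{-1/2}\}^D$ such that the matrix with these
columns has operator norm $\kappa\le1+C_0\sqrt{k/D}$, and
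\[
\sum_{i\in I}\|H^\top u_i\|^2\le C_0\Big(1+\frac{|I|\Lambda}D\Big)\|H\|^2
\qquad\text{for all }I\subseteq[k],\ H\in\R^{D\times(\ell+1)}.
\]
\end{lemma}
\begin{proof}
Choose the signs at random. Apply (F1) to the whole matrix with $t=2$, and to
each set of $j$ columns with $t^2=j\ln(10k)=O(j\Lambda)$. The total failure
probability is at most $2e^{-4}+2\sum_{j\ge1}10^{-j}<1$. The displayed bound
follows by summing over the columns of $H$.
\end{proof}

\paragraph{A smooth function that holds the secret.} For $p\in\R^\ell$, define
the unit vector
\[
\psi(p)=\bigotimes_{j=1}^\ell(\cos p_j,\sin p_j)\in\R^N.
\]
We use two properties, both of which can be checked factor by factor. First,
differentiating $\psi$ in $p_j$ is the same as adding $\pi/2$ to $p_j$. Second,
for \emph{every} $p$,
\begin{equation}\label{eq:onb}
\big\{\psi(p+\tfrac\pi4c):c\in\{\pm1\}^\ell\big\}\text{ is an orthonormal basis of }\R^N.
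\end{equation}
For $\chi=(\chi_1,\dots,\chi_k)$ with $\chi_i\in\R^N$, let
\[
G_\chi(x,y)=\sum_{i=1}^k\ip{\chi_i}{\psi(x^\top u_i)}\,\sin\ip{u_i}y .
\]
Let $\Gamma$ be a large constant times $\Lambda^6$. Call $G$ \emph{regular} if
\[
\|\nabla G(0)\|\le\Gamma k,\qquad
\sup_w\|\nabla^2G(w)\|\le\Gamma\sqrt{1+k/D},\qquad
\sup_w\|\nabla^3G(w)\|\le\Gamma .
\]

\begin{lemma}\label{lem:regular}
Suppose each $\chi_i$ is uniform on the sphere of radius $\sqrt N$, and the
joint law is unchanged when any one $\chi_i$ is negated. Then $G_\chi$ is
regular with probability at least $1-s^{-3}$.
\end{lemma}
\begin{proof}
Let $\phi_i(p)=\ip{\chi_i}{\psi(p)}$. Every partial derivative of $\phi_i$, of
any order, is a translate of $\phi_i$. In particular, $\phi_i$ is
$\|\phi_i\|_\infty$-Lipschitz in the $1$-norm. Take a uniform grid on the torus
with $7\ell$ points per axis. Every point is within $1/2$ of the grid in the
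$1$-norm, so the maximum of $|\phi_i|$ on the grid is at least
$\|\phi_i\|_\infty/2$. By (F2) and a union bound over $k(7\ell)^\ell$ values,
$\max_i\|\phi_i\|_\infty=O(\Lambda)$ with probability at least $1-s^{-4}$. On
this event the gradient bound follows from the triangle inequality.

Condition on a $\chi$ in this event, and multiply the $\chi_i$ by fresh
independent signs. This does not change the overall law. Fix $w$ and a unit
direction $H$, and put $\alpha_i=\|H^\top u_i\|\le1$. For $j\le4$, the $j$th
derivative of the $i$th summand of $G_\chi$ in direction $H$ has absolute value
at most
\[
\|\phi_i\|_\infty\|H^\top u_i\|_1^j\le Q\alpha_i^j,\qquad\text{where }Q=O(\Lambda^3).
\]
We split the summands into heavy and light ones, as in \citet{FKS}. Let
$\alpha^2=2C_0\Lambda/D$ and $I=\{i:\alpha_i>\alpha\}$. Lemma~\ref{lem:frame}
gives
\[
\sum_{i\in I}\alpha_i^2\le C_0+\tfrac12|I|\alpha^2
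\le C_0+\tfrac12\sum_{i\in I}\alpha_i^2 .
\]
So $\sum_{i\in I}\alpha_i^j\le2C_0$ for $j\ge2$. Apply (F2) to the signs of the
other summands. For each $j\in\{2,3\}$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:point}
|\nabla^jG_\chi(w)[H,\dots,H]|\le Q\big(2C_0+\alpha^j\sqrt{2kt}\big).
\end{equation}

The function $G_\chi$ has period $2\pi\sqrt D$ in every coordinate. Take
$(1/k)$-nets of a period cell and of the unit sphere. Since $k\le d^2\le s^2$,
they have $e^{O(d\Lambda)}$ points. So for some $t=O(d\Lambda)=O(D\Lambda^2)$,
the bound \eqref{eq:point} holds at all net points with probability at least
$1-s^{-4}$. Its left side is $O(Qk)$-Lipschitz in $w$ and in $H$, so it extends
to all $w$ and unit $H$ at an additive cost $O(Q)$. Finally,
\[
\alpha^2\sqrt{kt}=O\big(\Lambda^2\sqrt{k/D}\big),\qquad
\alpha^3\sqrt{kt}=O\big(\Lambda^{5/2}\sqrt k/D\big)=O(\Lambda^{5/2}),
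\]
where the last step uses $k\le D^2$. By polarization, bounds on the diagonal
give the operator norm bounds up to a constant.
\end{proof}

The secret is a uniform matrix $\xi\in\{\pm1\}^{k\times N}$ with rows $\xi_i$.
Split its columns into $K$ equal chunks, and let $\xi^h$ be $\xi$ with all
entries outside chunk $h$ set to zero. For an orthogonal $N\times N$ matrix $P$,
define
\[
G^\xi=G_{(P\xi_i)_i},\qquad G^{\xi,h}=G_{(\sqrt KP\xi_i^h)_i},
\qquad\text{so that}\quad\frac1K\sum_{h=1}^KG^{\xi,h}=\frac{G^\xi}{\sqrt K}.
\]
Call $\xi$ \emph{good} if all $K+1$ of these functions are regular. When $P$ is
Haar distributed, Lemma~\ref{lem:regular} applies to each of them. Since
$K\le s$, we can fix $P$ so that $\xi$ is good with probability at least
$1-1/s$.

\paragraph{The loss.} Let $q=\rho/(100\ell)$ and $r=2q/\pi\le\rho/100$. There
are three kinds of examples.
\begin{itemize}
\item The \emph{null} example has loss $\|w\|^2$.
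\item A \emph{steering} example $(i,j,\varsigma)\in[k]\times[\ell]\times\{\pm1\}$
has loss $\|w\|^2-\varsigma\ip{u_i}{x_j}$.
\item A \emph{secret} example $(h,\xi^h)$ has loss
$\|w\|^2-(Mr^3/\Gamma)\,G^{\xi,h}(w/r)$ if $G^{\xi,h}$ is regular, and loss
$\|w\|^2$ otherwise.
\end{itemize}
The set $\mathcal Z$ contains every possible secret example, so $f$ does not
depend on the draw of $\xi$. We have $|\mathcal Z|=1+2k\ell+K2^{kN/K}$. This is
$2^{O(sd)}$ in (a) and at most $2^b$ in (b).

The perturbation in a secret example has gradient at most $Mr^2k\le1$ at the
origin. Its Hessian has norm at most $Mr\sqrt{1+k/D}\le0.02$, because
$k\le D/(M\rho)^2$. Its third derivative has norm at most $M$. Hence
Assumption~\ref{ass} holds.

\paragraph{The distributions.} A \emph{configuration} is $a=(a_1,\dots,a_k)$
with $a_i\in\{\pm1\}^\ell\cup\{0\}$. Block $i$ is \emph{open} if $a_i=0$, and
\emph{closed} otherwise. We write $a^{i\to c}$ for $a$ with $a_i$ replaced by
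$c$. Draw the $a_i$ independently, open with probability $p_0=10^{-4}$ and
uniform on $\{\pm1\}^\ell$ otherwise.

Draw also a sequence $\omega$ of $n-m$ independent labels. A label equals each
triple $(i,j,\varsigma)$ with probability $q$, equals each $h\in[K]$ with
probability $1/(2K)$, and is null otherwise. This is possible because
$2k\ell q\le1/50$. We take $\xi,a,\omega$ independent. The dataset $S_a$ has one
example for each label:
\begin{itemize}
\item a label $h$ gives the secret example $(h,\xi^h)$;
\item a label $(i,j,\varsigma)$ gives that steering example if $a_i=0$ or
$a_{ij}=\varsigma$;
\item every other label gives the null example.
\end{itemize}
Given $(a,\xi)$, this is an i.i.d.\ sample of size $n-m$ from a distribution
$\cD_{a,\xi}$. Define
\[
x_a=\frac q2\sum_iu_ia_i^\top,\quad
\zeta_i(a)=\ip{P\xi_i}{\psi(x_a^\top u_i/r)},\quad
v=\sum_i\zeta_i(a)u_i,\quad
\theta=\frac{Mr^2}{4\Gamma\sqrt K}.
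\]
Given $a$, each $\zeta_i(a)$ is the inner product of $\xi_i$ with a fixed unit
vector. So these variables are independent, with mean $0$, variance $1$ and
fourth moment at most $3$.

\begin{lemma}\label{lem:min}
If $\xi$ is good, the population minimizer $(x^*,y^*)$ under $\cD_{a,\xi}$
satisfies $\|y^*-\theta v\|\le0.01\,\theta\|v\|$.
\end{lemma}
\begin{proof}
Let $w_a=(x_a,0)$. The steering terms of an open block cancel, so up to a
constant,
\[
F(w)=\|w-w_a\|^2-2\theta r\,G^\xi(w/r).
\]
Thus $\nabla F(w_a)=-2\theta(0,v)$. Regularity of $G^\xi$ gives
$\|\nabla^2F-2I\|\le0.01$ everywhere. Let $\bar H$ be the average Hessian on the
segment from $w_a$ to $w^*$. Then $w^*-w_a=2\theta\bar H^{-1}(0,v)$, and
$\|2\bar H^{-1}-I\|\le0.01$.
\end{proof}

\paragraph{The requests.} Call $\omega$ \emph{balanced} if, for every $i$, at
most $m$ of its labels are triples with first entry $i$. Each such count is
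binomial with mean at most $m/50$. So $\omega$ is balanced except with
probability $k(e/50)^m\le1/s$.

Let $S_a^+$ be $S_a$ together with $m$ further null examples, so that
$|S_a^+|=n$. For balanced $\omega$ and $c\in\{\pm1\}^\ell$, let $U_{i,c}$
contain one copy of $(i,j,-c_j)$ for each label of this form, $j\in[\ell]$, and
enough null examples to have size $m$. Then, as multisets,
\begin{equation}\label{eq:request}
S_a^+\setminus U_{i,c}=S_{a^{i\to c}}\qquad\text{whenever }a_i=0.
\end{equation}
The request $U_{i,c}$ does not depend on $\xi$.

For $w=(x,y)$, let $\operatorname{dir}(w)=y/\|y\|$, or $0$ if $y=0$. The next
lemma is the core of the proof. It says that no scheme can align its output with
$v$.

\begin{lemma}\label{lem:trace}
Fix a balanced $\omega$ and let $Y=\operatorname{dir}(B(S_a))$. Then
$\E\ip Yv\le0.8\sqrt k$, where the expectation is over $a$, $\xi$ and the coins
of the scheme.
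\end{lemma}
\begin{proof}
Since $\E\|\sum_{i\text{ open}}\zeta_i(a)u_i\|^2=p_0k$, the open blocks
contribute at most $0.01\sqrt k$.

\emph{Step 1: the unlearning guarantee.} For a closed block $i$, let
\[
Y_i=\operatorname{dir}\big(\bar A(U_{i,a_i},T(S^+_{a^{i\to0}}))\big).
\]
By \eqref{eq:request}, $Y_i$ and $Y$ are $(\eps,\delta)$-close given $(a,\xi)$.
Put $X=\zeta_i\ip Y{u_i}$ and $X'=\zeta_i\ip{Y_i}{u_i}$, where
$\zeta_i=\zeta_i(a)$. Both are bounded by $|\zeta_i|$. Comparing their positive
parts and their negative parts separately, we get, given $(a,\xi)$,
\[
\E X'\ge e^{-\eps}\E X_+-e^\eps\E X_--2\delta|\zeta_i|
=\cosh(\eps)\,\E X-\sinh(\eps)\,\E|X|-2\delta|\zeta_i|.
\]
Cauchy--Schwarz gives
$\sum_i|\zeta_i\ip Y{u_i}|\le\kappa(\sum_i\zeta_i^2)^{1/2}$. Summing over the
closed blocks and averaging,
\begin{equation}\label{eq:three}
\E\sum_{i\text{ closed}}\zeta_i\ip Y{u_i}
\le\tanh(\eps)\,\kappa\sqrt k+2\delta k+|\Sigma|,\qquad
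\Sigma=\E\sum_{i\text{ closed}}\zeta_i\ip{Y_i}{u_i}.
\end{equation}
For small $c_1$, the bound $k\le c_1D/\eps^2$ gives
$\tanh(\eps)\kappa\le\tanh(1)+C_0\sqrt{c_1}\le0.77$. The bounds $k\le c_1D^2$
and $\delta\le1/d$ give $2\delta k\le0.01\sqrt k$.

\emph{Step 2: the storage bound.} If $a_i=0$, then the configuration
$a^{i\to c}$ is $\mu$ times as likely as $a$, where $\mu=(1-p_0)/(p_0N)$. We
reindex the sum in $\Sigma$ by the configuration before the deletion. This gives
\[
\Sigma=\mu\,\E\sum_{i\text{ open}}\ \sum_{c\in\{\pm1\}^\ell}\zeta_i(a^{i\to c})\,g_{i,c},
\qquad
g_{i,c}=\big\langle\operatorname{dir}\big(\bar A(U_{i,c},T(S_a^+))\big),u_i\big\rangle .
\]
Let $g$ be the vector of these $g_{i,c}$. The same reindexing, together with the
closeness of $Y_i$ and $Y$, gives
\begin{equation}\label{eq:gnorm}
\mu\,\E\|g\|^2=\E\sum_{i\text{ closed}}\ip{Y_i}{u_i}^2
\le e^\eps\kappa^2+\delta k=O\Big(\frac k{\min\{k,D\}}\Big).
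\end{equation}

Now fix $a$ and all the coins. The whole vector $g$ is a function of the single
state $T(S_a^+)$, so it ranges over a fixed set of at most $2^s$ vectors as
$\xi$ varies. For an open block $i$ we have
\[
x_{a^{i\to c}}^\top u_i/r=x_a^\top u_i/r+\tfrac\pi4c .
\]
By \eqref{eq:onb}, the numbers $\zeta_i(a^{i\to c})$, over all open $i$ and all
$c$, are therefore the inner products of $\xi$ with a fixed orthonormal family.
It follows that
\[
\Big|\sum_{i,c}\zeta_i(a^{i\to c})g_{i,c}\Big|\le Z\|g\|,
\]
where $Z$ is the maximum of $|\ip\xi e|$ over at most $2^s$ fixed unit vectors
$e$. By (F2), $\Pr(Z^2>t)\le2^{s+1}e^{-t/2}$, so $\E Z^2\le4s$. Average over $a$
and the coins, and apply Cauchy--Schwarz and \eqref{eq:gnorm}:
\[
|\Sigma|\le\sqrt{4\mu s}\,\sqrt{\mu\,\E\|g\|^2}
=O\Big(\sqrt{\frac{sk}{N\min\{k,D\}}}\Big)=O\big(\sqrt{k/C_1}\big).
\]
This is at most $0.01\sqrt k$ for large $C_1$. The three terms of
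\eqref{eq:three} and the open blocks add up to at most $0.8\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $a$, we have $\E\|v\|^2=k$ and
$\operatorname{Var}\|v\|^2\le2\sum_{i,j}\ip{u_i}{u_j}^2\le2k\kappa^2$. Since
$\min\{k,D\}$ is large,
\[
\E\big|\|v\|-\sqrt k\big|\le\frac{\E\big|\|v\|^2-k\big|}{\sqrt k}
\le\sqrt2\,\kappa\le0.01\sqrt k .
\]
In particular, $\Pr(\|v\|<\sqrt k/2)\le0.02$.

Let $V=\ip Yv/\|v\|\in[-1,1]$, with $V=0$ if $v=0$. For balanced $\omega$,
Lemma~\ref{lem:trace} and the last display give $\E V\le0.81$. Hence
$\Pr(V\le0.9)\ge0.09/1.9>0.047$. So, with probability at least
$0.047-0.02-2/s\ge0.02$ overall,
\[
\xi\text{ is good},\qquad\|v\|\ge\sqrt k/2,\qquad V\le0.9 .
\]
On this event the $y$-part of $B(S_a)$ is at distance at least
$\sqrt{0.19}\,\theta\|v\|$ from $\theta v$. Lemma~\ref{lem:min} then gives
$\|B(S_a)-w^*\|\ge\theta\sqrt k/5$. By averaging, there is a pair $(a,\xi)$ such
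that, for $\cD=\cD_{a,\xi}$,
\[
\Pr_{S'\sim\cD^{n-m}}\big(\|B(S')-w^*\|\ge\theta\sqrt k/5\big)\ge0.02 .
\]

If $S\sim\cD^n$, then $S\setminus U_0\sim\cD^{n-m}$. By the unlearning
guarantee, $\bar A(U_0,T(S))$ has the same error with probability at least
$(0.02-\delta)/e\ge0.005$. Both outputs therefore have expected excess risk
$\Omega(\theta^2k)$. Since $r=\Omega(\rho/\Lambda)$ and $\Gamma=O(\Lambda^6)$,
this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Write $\rho=t(nk_\eps)^{-1/4}$. Then $\Psi\le t^4/n$, so
Theorem~\ref{thm:upper}(a) gives $R\le100/n$ for an inverse polylogarithmic $t$.
For $t\ge1$, the condition $n\ge k_\eps^3$ gives $m\ge d$ and
$d\rho^2\ge\rho^3\ge t^3/n$. Theorem~\ref{thm:lower}(a) then gives
$R\ge t^3/(Cn\log^{18}s)$. This exceeds $100/n$ for all $t$ beyond a
polylogarithm.

For the second claim, write $m=tm_b$. Theorem~\ref{thm:upper}(b) with
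$K=\lfloor s/(2b)\rfloor$ gives $R\le96/n+\wt O(t^4/n)$. The condition
$m_b\le n/d$ implies $K\le n$ and $m_b\ge d$. For $t\ge1$ it also implies
$\min\{d,1/\rho\}\ge d/t$. So Theorem~\ref{thm:lower}(b) again gives
$R\ge t^3/(Cn\log^{18}s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Replacing $f(w,z)$ by $L^{-2}f(Lw,z)$ turns this class into that of
Assumption~\ref{ass} with $M=L$. The target risk becomes $0.01/L^2$. Write
$\rho=t/(Lk_\eps^{1/4})$. Then
\[
M^2\rho^4k_\eps=\frac{t^4}{L^2},\qquad
\rho^2\le\frac{t^2}{L^2}\le d\rho^2,\qquad
M^2\rho^3\ge\frac{t^3}{L^2}.
\]
Theorem~\ref{thm:upper}(a) meets the target for an inverse polylogarithmic $t$.
Theorem~\ref{thm:lower}(a) rules it out when $t$ is a large constant times
$\log^9s$. Its hypotheses hold at that $t$, because $M\rho\le t/d^{1/4}$ and
$m\ge\sqrt d$. Larger budgets are ruled out too, since a scheme remains valid,
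with no larger $R_{\max}$, when its budget is reduced.
\end{proof}

\section{Missing details from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:anchor}}

\paragraph{Unlearning guarantee.} Rounding is applied to each example
separately, so the subtraction is exact. The output is therefore a fixed
function of $S\setminus U$ and the selected anchor. In the run
$B(S\setminus U)$ we have $W=0$, so the selected anchor has law exactly
$\pi_{S\setminus U}$. It remains to show that in the real run its law is within
total variation distance $\delta$ of $\pi_{S\setminus U}\propto e^W\pi_S$.

The potential of $\pi_S$ is $\tau^{-2}$-strongly convex, and $W$ is
$(4\rho/\tau^2)$-Lipschitz on $\mathbb B$. Let $X=W-\E_{\pi_S}W$ and
$\mathcal E=\{|X|\le1/2\}$. By (F5),
$\E_{\pi_S}e^{tX}\le e^{8t^2\rho^2/\tau^2}$. Our choice of $\tau$ gives
$\pi_S(\mathcal E^c)\le\eta^2$ and $\E_{\pi_S}e^{2X}\le e^2$. Since
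$\E_{\pi_S}e^X\ge1$, Cauchy--Schwarz gives
\[
\pi_{S\setminus U}(\mathcal E^c)\le\E_{\pi_S}\big[e^X\mathbf 1_{\mathcal E^c}\big]
\le e\eta\le\delta/4 .
\]

Suppose first that acceptance is decided at the unrounded anchors. All anchors
lie in $\mathcal E$ except with probability $(J+1)\eta^2\le\delta/4$. Condition
on this event and on $v_0$. Each acceptance probability then equals
$e^{X(v_j)-X(v_0)-1}\in[e^{-2},1]$. So some index is accepted except with
probability $(1-e^{-2})^J\le\delta/4$. The first accepted anchor has law
$\pi_{S\setminus U}$ conditioned on $\mathcal E$.

Rounding changes each acceptance probability by at most
$8\rho\gamma\sqrt d/\tau^2\le\delta/(4J)$. The four errors add up to at most
$\delta$.

\paragraph{Accuracy.} Let $w'=\wh w_{S\setminus U}$. An exact Newton step for
$\wh F_{S\setminus U}$ from a point $v$ lands at
$w'+H_v^{-1}(H_v-\bar H)(v-w')$. Here $H_v$ is the Hessian at $v$, and $\bar H$
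is the average Hessian between $v$ and $w'$. Its distance from $w'$ is therefore
at most
\[
\min\big\{\tfrac M2\|v-w'\|^2,\ 2\|v-w'\|\big\}.
\]
Rounding the derivatives adds $O(d\gamma)\le\rho^2$. By \eqref{eq:basic}, every
rounded anchor is within $\max_j\|v_j-\wh w_S\|+9\rho$ of $w'$, for all $U$ at
once.

Along each ray from $\wh w_S$, the ratio of the density of $\pi_S$ to that of
$\mathcal N(\wh w_S,\tau^2I)$ is nonincreasing. So $\|v_j-\wh w_S\|$ is
stochastically dominated by $\|\mathcal N(0,\tau^2I)\|$, and
\[
\E\max_j\|v_j-\wh w_S\|^4\le3(J+1)d^2\tau^4=\wt O(d^2\rho^4).
\]
The two claimed bounds follow. \qed

\subsection{Proof of Lemma~\ref{lem:newton}}

Let $w'=\wh w_{S\setminus U}$. By \eqref{eq:basic}, it lies in the ball over
which the unlearner minimizes. On this ball, $\|\nabla^2E_z\|\le9M\rho$ and
$\|\nabla E_z\|\le41M\rho^2$. Up to rounding and an additive constant,
\[
\wt F-\wh F_{S\setminus U}=\frac{|S|}{|S|-|U|}
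\Big(\frac1K\sum_{j=1}^KE_{z_j}-\frac1{|S|}\sum_{z\in S}E_z\Big).
\]
Since $M\rho\le1/C$, the function $\wt F$ is $\frac12$-strongly convex on the
ball. Hence $\|\bar w-w'\|\le2\|\nabla\wt F(w')\|$.

We have $\nabla\wh F_{S\setminus U}(w')=0$, and $w'$ does not depend on the
draws $z_j$. So for $K\ge1$, the vector $\nabla\wt F(w')$ is an average of $K$
independent centered vectors of norm $O(M\rho^2)$, plus a rounding error
$O(n^{-4})$. Let $\Delta=M\rho^2/\sqrt{K+1}\ge n^{-3}$. By (F3),
$\E\|\bar w-w'\|^2=O(\Delta^2)$, and
\[
\|\bar w-w'\|=O\big(\Delta\sqrt{\ln(20/\delta)}\big)
\qquad\text{with probability at least }1-\delta/10 .
\]
For $K=0$, the bound $\|\bar w-w'\|=O(\Delta)$ holds surely, for all $U$ at
once. Adding the noise gives the accuracy claims.

The same argument applies to the run $B(S\setminus U)$, with the same point
$w'$. Run the two computations independently. Except with probability
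$\delta/5$, their minimizers are within $O(\Delta\sqrt{\ln(20/\delta)})$ of each
other. Given any two such minimizers, the noisy outputs are
$(\eps/2,\delta/2)$-close, by (F4) and the choice of $\sigma$. Averaging over
the minimizers shows that the outputs are $(\eps,\delta)$-close. \qed

\end{document}
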